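# Oracle complexity of nonconvex semi-infinite optimization under a uniform Nürnberger condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** The extended Nürnberger condition is a first-order condition for Lipschitz stability in semi-infinite optimization. We show that its uniform version, in which the subgradients at all points are collected in fixed convex sets, also governs the cost of global minimization. Consider a program in $\mathbb R^n$ with Lipschitz, possibly nonsmooth and nonconvex data and any number of constraints. Suppose that it satisfies the uniform condition with condition number $\kappa$ and has a minimizer of norm at most $r$. Given $\kappa$, $r$, a Lipschitz bound and one subgradient of each function, the minimizer can be located within $\varepsilon$ by $O(n^3\log\kappa+n^2\log(r/\varepsilon))$ evaluations of the whole constraint system. A randomized method needs $O(n^5\log^2\kappa+n\log(r/\varepsilon))$ evaluations in expectation. For $\kappa\ge108n^2$, the coefficient $n$ in its last term is optimal up to a factor $O(\log n)$. Conversely, if the convex sets satisfy the constraint qualification but violate the condition, then programs with subgradients arbitrarily close to them require $\Omega(1/\varepsilon)$ evaluations for an $\varepsilon$-optimal point. The bounds count evaluations, not arithmetic operations.

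*2020 Mathematics Subject Classification.* 90C34, 90C60, 90C31, 49J52.

*Key words and phrases.* Semi-infinite optimization, Nürnberger condition, Lipschitz stability, oracle complexity, global optimization.

## 1. Introduction

Let $T$ be a nonempty index set, and let $f$ and $g_t$ $(t\in T)$ be real Lipschitz functions on $\mathbb R^n$. We study the *semi-infinite program*

$$\min f(x)\quad\text{subject to}\quad g_t(x)\le0,\ t\in T. \tag{1.1}$$

Neither convexity nor differentiability is assumed, and $T$ needs no topology.

For convex data, Cánovas, Klatte, López and Parra [3] proved Lipschitz stability of the solution under two assumptions: the Slater condition holds, and no Karush–Kuhn–Tucker (KKT) representation uses fewer than $n$ active constraints. This pair is called the *extended Nürnberger condition* in [2]. Huy, Wong and Yao [11] carried it over to nonconvex programs. For Lipschitz, prox-regular data with upper semicontinuous subdifferentials, they showed that it makes an inner semicontinuous solution map pseudo-Lipschitz.

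In convex optimization, stable problems are also cheap to solve: the cost grows only logarithmically with the condition number and the accuracy [14, 15]. The theorem of [11] raises the question whether this link survives the loss of convexity.

The general theory is not encouraging. Global minimization of a Lipschitz function takes on the order of $\varepsilon^{-n}$ evaluations [14], and several local tasks are exponentially hard in the dimension [9, 12]. General positive results, such as [17] and, for semi-infinite programs, [18], concern approximate stationarity. Subgradient methods converge linearly near a sharp minimum of a weakly convex function, but their cost is polynomial in the condition number [8].

The closest work in method concerns fixed points. Chen, Li and Yannakakis [4] found fixed points of $\ell_\infty$-contractions with polynomially many queries. Haslebacher, Lill, Schnider and Weber [10] did so for all $\ell_p$-norms by means of a centerpoint theorem. Polynomial running times and lower bounds have followed; see [7, 19, 20] and their references. These results treat a square system that contracts a norm of prescribed form. In (1.1) no such norm is given, and the decisive constraints are hidden among infinitely many others.

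We answer the question under a uniform version of the extended Nürnberger condition (Definition 2.2), which comes with a condition number $\kappa$. An algorithm knows one subgradient of each function, and one oracle call returns all constraint values at one point.

- If a minimizer lies in a known ball of radius $r$, then $O(n^3\log\kappa+n^2\log(r/\varepsilon))$ calls locate it within $\varepsilon$. With randomization, $O(n^5\log^2\kappa+n\log(r/\varepsilon))$ calls suffice in expectation. Neither bound depends on $T$ (Theorem 4.1).
- Already for $\kappa=108n^2$, on the order of $(n/\log n)\log(1/\varepsilon)$ calls are necessary as $\varepsilon\to0$ (Theorem 5.1).
- Fix convex sets of subgradients that satisfy the constraint qualification, and consider all programs whose subgradients are close to these sets. This class has logarithmic complexity if and only if the uniform condition holds, and if and only if all its members are Lipschitz stable. Otherwise its complexity is at least of order $1/\varepsilon$ (Theorem 5.2).

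The main observation is that the unknown nonlinear geometry has a short description. There are $n$ groups of constraints and a fan of $n+1$ simplicial cones that predict, from the position of $x$ relative to the solution, a group violated at $x$ or an excess in the objective. This structure takes only $O(n^2\log\kappa)$ bits to specify, so it can be learned together with the solution.

Two restrictions should be kept in mind. The uniform condition is stronger than the pointbased condition of [11], which implies it only near the reference point. Also, our algorithms work with exponentially many candidates between calls, and we do not claim polynomial running time.

Section 2 fixes the definitions and the oracle model. Section 3 contains an optimality condition and the structural results. The upper bounds are proved in Section 4 and the lower bounds in Section 5. Section 6 treats the setting of [11] and monotone contractions.

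## 2. Basic definitions and preliminaries

The norm $\|\cdot\|$ is Euclidean and $\mathbb B$ is the closed unit ball. We write $\operatorname{co}$ and $\operatorname{cone}$ for the convex and convex conic hulls, and $\partial$ for the limiting subdifferential. The coordinate vectors are $e_1,\dots,e_n$, and $\mathbf 1$ is their sum. The ball $r\mathbb B$ contains a $\delta$-net of at most $(1+2r/\delta)^n$ points.

A multifunction $S$ is *pseudo-Lipschitz* at a point $(\bar p,\bar x)$ of its graph if, for some $\ell$, one has $\operatorname{dist}(x,S(p'))\le\ell\|p-p'\|$ for all $p,p'$ near $\bar p$ and all $x\in S(p)$ near $\bar x$.

We assume $0\notin T$ and put $\bar T:=T\cup\{0\}$ and $g_0:=f$.

**Definition 2.1.** A *profile* is a uniformly bounded family $\mathcal C=(C_t)_{t\in\bar T}$ of nonempty compact convex subsets of $\mathbb R^n$. Program (1.1) *has the profile $\mathcal C$* on a convex set $U$ if

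$$\min_{v\in C_t}\langle v,y-x\rangle\le g_t(y)-g_t(x)\le\max_{v\in C_t}\langle v,y-x\rangle\qquad(x,y\in U,\ t\in\bar T). \tag{2.1}$$

For $I\subset\bar T$ we write $C_I:=\operatorname{co}\bigcup_{t\in I}C_t$.

For locally Lipschitz functions on an open convex set, (2.1) holds if $\partial g_t(x)\subset C_t$ everywhere, or if $\nabla g_t(x)\in C_t$ almost everywhere [5, Theorems 2.3.7 and 2.5.1].

**Definition 2.2.** A profile satisfies the *uniform Nürnberger condition* with *margin* $\sigma>0$ if

(N1) $\operatorname{dist}(0,C_T)\ge\sigma$;

(N2) $\operatorname{dist}(0,C_{T_0\cup\{0\}})\ge\sigma$ for every $T_0\subset T$ with $|T_0|<n$.

For $\kappa\ge2$, program (1.1) is *$\kappa$-regular* if it has on $\mathbb R^n$ a profile with margin $\sigma=1/\kappa$ whose sets lie in $\mathbb B$.

Conditions (N1) and (N2) are uniform versions of (i) and (ii) in [11, Theorem 4.2]. The inclusion in $\mathbb B$ is a normalization, obtained by dividing all functions by a common constant. It makes them $1$-Lipschitz. Adding $\eta\mathbb B$ to every $C_t$ lowers the margin by at most $\eta$.

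**The oracle model.** An algorithm is given $n$, $\kappa$, a radius $r$, an accuracy $\varepsilon$, and one selection

$$u_t\in C_t\qquad(t\in\bar T),$$

for instance subgradients at the origin. It does not know the sets $C_t$. A *call* at $x$ returns $(g_t(x))_{t\in T}$. As in [14], only calls are counted.

## 3. Optimality condition and structure of regular programs

In this section (1.1) is $\kappa$-regular, $\sigma=1/\kappa$, and a selection $(u_t)$ is fixed. A *basis* is a set $B\subset\bar T$ such that $0\in B$, $|B|=n+1$, and $C_B$ contains the origin. We write $B':=B\setminus\{0\}$.

**Lemma 3.1.**

(a) *If a nonempty set $I\subset\bar T$ contains no basis, then there is a unit vector $e$ with $\langle v,e\rangle\ge\sigma$ for all $v\in C_I$.*

(b) *If $B$ is a basis and $v_t\in C_t$ for $t\in B$, then $\sigma\mathbb B\subset\operatorname{co}\{v_t\mid t\in B\}$. In particular, the bases can be recognized from $(u_t)$.*

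(c) *Let $B$ be a basis and $x\ne y$. If $f(y)\le f(x)$ or $\langle u_0,y-x\rangle\le0$, then $g_t(y)-g_t(x)\ge\sigma\|y-x\|$ for some $t\in B'$.*

*Proof.* Let $B\subset\bar T$ satisfy $|B|\le n+1$ and $\operatorname{dist}(0,C_B)<\sigma$. By (N1) and (N2), $0\in B$ and $|B|=n+1$. For $v\in\prod_{t\in B}C_t$, let $\Delta(v):=\operatorname{co}\{v_t\mid t\in B\}$.

Each boundary point of $\Delta(v)$ is a convex combination of $n$ of the $v_t$. For degenerate $\Delta(v)$ this follows from Carathéodory's theorem. By (N1) and (N2), the boundary therefore misses the open ball of radius $\sigma$ about $0$. This ball is thus either contained in $\Delta(v)$ or disjoint from it.

It follows that the continuous function $v\mapsto\operatorname{dist}(0,\Delta(v))$ takes no value in $(0,\sigma)$. Its domain is connected, and it takes some value below $\sigma$. Hence it vanishes identically. So $B$ is a basis and $\sigma\mathbb B\subset\Delta(v)$ for all $v$. This proves (b).

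If $\operatorname{dist}(0,C_I)<\sigma$, then Carathéodory's theorem gives such a set $B$ inside $I$. Under the assumption of (a) we therefore have $\operatorname{dist}(0,C_I)\ge\sigma$, and separation gives $e$.

For (c), let $v_t$ minimize $\langle\cdot,y-x\rangle$ on $C_t$. Either assumption gives $\langle v_0,y-x\rangle\le0$. By (b), $\langle v_t,y-x\rangle\ge\sigma\|y-x\|$ for some $t\in B$, necessarily with $t\neq0$. Now apply (2.1). □

The next lemma replaces $T$ by a finite set without any approximation.

**Lemma 3.2.** *Suppose that $\sup_{t\in T}g_t(0)<\infty$, as is the case when (1.1) is feasible. Using a $\sigma/2$-net of $\mathbb B$, split $T$ into at most $(5\kappa)^n$ nonempty classes such that $\|u_s-u_t\|\le\sigma$ within each class. Replace the constraints of each class by their supremum. The resulting program is $\kappa$-regular and has the same feasible set.*

*Proof.* The supremum over a class $I$ is finite and satisfies (2.1) with the set $\operatorname{cl}C_I$. The feasible set and (N1) are unchanged.

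If (N2) failed, then by Lemma 3.1(a) the index $0$ and fewer than $n$ classes would together contain a basis $B$ of the original profile. Two indices of $B$ would lie in one class. But the simplex $\operatorname{co}\{u_t\mid t\in B\}$ contains $\sigma\mathbb B$. All its altitudes, and hence all its edges, have length at least $2\sigma$. This is a contradiction. □

Any $u_t$ from a class can serve as the selected vector of that class. One call for the original program answers one call for the reduced program.

For finite $T$, define the *residual*

$$\operatorname{res}(x):=\max\Big\{\max_{t\in T}g_t(x),\ \min_{B\text{ a basis}}\ \max_{t\in B'}\big(-g_t(x)\big)\Big\}.$$

By Lemma 3.1(b), one call determines it.

**Theorem 3.3.** *Let $T$ be finite. The program has a local minimizer if and only if a basis exists. A feasible point $x^*$ is a local minimizer if and only if some basis $B$ satisfies $g_t(x^*)=0$ for all $t\in B'$. In that case $x^*$ is the only local minimizer, it is a global minimizer, and*

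$$\sigma\|x-x^*\|\le\operatorname{res}(x)\le\|x-x^*\|\qquad(x\in\mathbb R^n). \tag{3.1}$$

*Proof.* Let $x^*$ be feasible. If $0$ and the active indices contain no basis, Lemma 3.1(a) gives a feasible descent direction $-e$. If they contain a basis, Lemma 3.1(c) shows that every $y\ne x^*$ with $f(y)\le f(x^*)$ is infeasible. This proves the characterization, uniqueness and global optimality.

Suppose that a basis exists. By (N1) there is a direction in which all constraints decrease at rate at least $\sigma$, so there is a feasible point $x$. By Lemma 3.1(c), the feasible points $y$ with $f(y)\le f(x)$ form a bounded set. Hence a minimizer exists.

Let $B^*$ be a basis active at $x^*$. The upper bound in (3.1) follows from the Lipschitz property, using $B^*$ in the minimum. The lower bound is clear at $x^*$, so let $x\ne x^*$. If $f(x)\le f(x^*)$, Lemma 3.1(c) for $B^*$ gives $g_t(x)\ge\sigma\|x-x^*\|$ for some $t\in T$. Otherwise the same lemma gives, for every basis $B$, an index $t\in B'$ with

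$$-g_t(x)\ge g_t(x^*)-g_t(x)\ge\sigma\|x-x^*\|.\qquad\square$$

Apply the theorem to the program whose only constraints are those of a basis $B$. It shows that the equations $g_t(x)=0$ $(t\in B')$ have a unique solution $x_B$, and that

$$\sigma\|x-x_B\|\le\max_{t\in B'}|g_t(x)|\le\|x-x_B\|. \tag{3.2}$$

**Corollary 3.4.** *Let $T$ be arbitrary. Let two $\kappa$-regular programs have a common profile as in Definition 2.2, and suppose that their constraint functions differ everywhere by at most $\Delta$. If one has a local minimizer, then each has exactly one, it is global, and the two minimizers are at distance at most $\kappa\Delta$.*

*Proof.* Apply Lemma 3.2 to both programs with the same classes. The reduced programs have the same bases, and their residuals differ by at most $\Delta$. Now use Theorem 3.3. □

We come to the short description announced in the introduction. Fix a $\sigma/2$-net $N\subset\mathbb B$ of $\mathbb B$ with $|N|\le(5\kappa)^n$. A *frame* for a basis $B$ is a family $z=(z_s)_{s\in B}$ of points of $N$ such that

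$$\langle u_t,z_s\rangle\ge\sigma/2\qquad(s,t\in B,\ s\ne t).$$

The frame is *true* if these inequalities hold with every $v\in C_t$ in place of $u_t$. An algorithm can list all frames, but does not know which are true. For a frame $z$ and $t\in B$, put

$$K_t:=\operatorname{cone}\{z_s\mid s\ne t\},\qquad\theta_t(y):=\max\Big\{0,\ \frac\sigma8\|y\|-\operatorname{dist}(y,K_t)\Big\}.$$

**Lemma 3.5.**

(a) *Every basis has a true frame.*

(b) *For every frame, the cones $K_t$ cover $\mathbb R^n$. Hence each $y\ne0$ has $\theta_t(y)>0$ for some $t\in B$.*

(c) *If $\theta_t(y)>0$, then $\langle u_t,y\rangle\ge\frac\sigma4\|y\|>0$. For a true frame, the same holds with every $v\in C_t$ in place of $u_t$.*

*Proof.* For (a), apply Lemma 3.1(a) to $B\setminus\{s\}$, and let $z_s$ be a point of $N$ within $\sigma/2$ of the resulting unit vector.

For (b), let $y\ne0$. By Lemma 3.1(b) and Carathéodory's theorem for cones, $y$ is a nonnegative combination of the vectors $u_t$, $t\in B\setminus\{s\}$, for some $s\in B$. Then $\langle y,z_s\rangle>0$. Thus the polar of $\operatorname{cone}\{z_s\mid s\in B\}$ is $\{0\}$, and this cone is $\mathbb R^n$. A second use of Carathéodory's theorem proves (b).

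For (c), let $v=u_t$, or let $v$ be any point of $C_t$ if the frame is true. For $k=\sum_{s\ne t}c_sz_s$ with $c_s\ge0$, we have $\langle v,k\rangle\ge\frac\sigma2\sum c_s\ge\frac\sigma2\|k\|$. Choose $k\in K_t$ with $\|y-k\|<\frac\sigma8\|y\|$. Then

$$\langle v,y\rangle\ge\frac\sigma2\cdot\frac78\|y\|-\frac\sigma8\|y\|\ge\frac\sigma4\|y\|.\qquad\square$$

For a true frame, $g_t$ increases along every direction $z_s$ with $s\ne t$. This is a nonlinear counterpart of the hidden $Z$-matrix structure in linear complementarity [6].

## 4. Upper complexity bounds

The following is our main result.

**Theorem 4.1.** *Let (1.1) be $\kappa$-regular, with an arbitrary index set $T$, and suppose that it has a local minimizer $x^*\in r\mathbb B$. Let $0<\varepsilon\le r$. Then $x^*$ is the unique global minimizer, and in the oracle model of Section 2 a point within $\varepsilon$ of $x^*$ can be found*

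(a) *by a deterministic algorithm that makes at most*

$$1+(n+1)\Big(5n^2\ln(5\kappa)+n\ln\frac r\varepsilon\Big)$$

*calls;*

(b) *by a randomized algorithm that is always correct and whose expected number of calls is*

$$O\Big(n^5\log^2\kappa+n\log\frac r\varepsilon\Big),$$

*with an absolute implied constant.*

*All calls are made in $13\kappa^2r\,\mathbb B$.*

Three lemmas precede the proof. By Lemma 3.2 we may assume $|T|\le(5\kappa)^n$, so there are at most $(5\kappa)^{n^2}$ bases. Put

$$\delta:=\frac\varepsilon{9\kappa^2},\qquad R:=6\kappa r,$$

and fix a $\delta$-net $A\subset r\mathbb B$ of $r\mathbb B$ with $|A|\le(1+18\kappa^2r/\varepsilon)^n\le(5\kappa)^{2n}(r/\varepsilon)^n$.

A *candidate* is a triple $h=(B,z,a)$ consisting of a basis, a frame for it, and a point $a\in A$. It is *correct* if $z$ is true and $\|a-x_B\|\le\delta$. Each basis has at most $(5\kappa)^{n(n+1)}$ frames. So there are at most $(5\kappa)^{4n^2}(r/\varepsilon)^n$ candidates with a given basis, and at most $(5\kappa)^{5n^2}(r/\varepsilon)^n$ in all. The functions $\theta_t$ below always belong to the frame of the candidate at hand.

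**Lemma 4.2.** *Let $(B,z,a)$ be a candidate, let $t\in B$, and suppose that $\theta_t(\pm(x-a))>0$. With the same choice of sign:*

(a) *if $\|x\|=R$, then $\pm\langle u_t,x\rangle>0$;*

(b) *if the candidate is correct and $\|x-x_B\|>\sigma\varepsilon$, then $\|x-a\|\ge8\kappa\delta$ and $\pm\big(g_t(x)-g_t(x_B)\big)>0$.*

*Proof.* In (a), Lemma 3.5(c) gives $\pm\langle u_t,x\rangle\ge\frac\sigma4(R-r)-r>0$.

In (b), $\sigma\varepsilon=9\kappa\delta$, so $\|x-a\|\ge8\kappa\delta$. Lemma 3.5(c) and (2.1) give $\pm(g_t(x)-g_t(a))\ge2\delta$. Since $|g_t(a)-g_t(x_B)|\le\delta$, the claim follows. □

The second lemma is a centerpoint theorem for vector fields. Obtaining such points from Brouwer's theorem is an idea used in [4, 10].

**Lemma 4.3.** *Let $H$ be a nonempty finite set. For $h\in H$, let $W_h:R\mathbb B\to\mathbb R^n$ be continuous, with $\langle W_h(x),x\rangle>0$ whenever $\|x\|=R$. Then there is $x\in R\mathbb B$ such that*

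$$\big|\{h\in H\mid\langle W_h(x),d\rangle>0\}\big|\le\frac n{n+1}|H|\qquad\text{for every }d\in\mathbb R^n.$$

*Proof.* Call $d$ *popular at $x$* if it violates this inequality. Suppose that every $x$ has a popular vector. A vector popular at $x$ is also popular at all nearby points. A partition of unity therefore gives a continuous map $D$ on $R\mathbb B$ such that $D(x)$ is a convex combination of vectors popular at $x$.

By Carathéodory's theorem, $n+1$ such vectors suffice at each $x$. For each of them, $\langle W_h(x),d\rangle>0$ fails for fewer than $|H|/(n+1)$ indices $h$. Hence one $h$ works for all of them, and $\langle W_h(x),D(x)\rangle>0$.

Thus $D$ never vanishes, and on the sphere $\|x\|=R$ the vector $D(x)$ is not a negative multiple of $x$. The continuous map $x\mapsto-RD(x)/\|D(x)\|$ then has no fixed point in $R\mathbb B$, contrary to Brouwer's theorem. □

The third lemma solves the equations of one basis at a faster rate. It balances signs as in [4], and its update of weights follows the idea of defensive forecasting [16].

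**Lemma 4.4.** *Let a basis $B$ with $x_B\in r\mathbb B$ be given, and let $0<\varepsilon\le r$. A point within $\varepsilon$ of $x_B$ can be found deterministically by at most $1+4n^2\log_2(5\kappa)+n\log_2(r/\varepsilon)$ calls, all in $R\mathbb B$.*

*Proof.* Let $H$ be the set of candidates with basis $B$. It contains a correct one. For $h=(B,z,a)\in H$, define $b(y)\in\mathbb R^{B'}$ by

$$b_t(y):=\theta_t(y)-\theta_t(-y).$$

Let $y\neq0$. By Lemma 3.5(b) there are $s,t\in B$ with $\theta_s(y)>0$ and $\theta_t(-y)>0$. By Lemma 3.5(c), no index has both properties. So $s\ne t$, one of them lies in $B'$, and $b(y)\ne0$. We can therefore define a continuous map $\pi_h$ by $\pi_h(a):=0$ and

$$\pi_h(x):=\min\Big\{1,\frac{\|x-a\|}{8\kappa\delta}\Big\}\frac{b(x-a)}{\|b(x-a)\|_1}\qquad(x\ne a).$$

The algorithm keeps a probability vector $(\mu_h)_{h\in H}$, initially uniform. By Lemma 4.2(a), the vector field

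$$x\mapsto\sum_{h\in H}\mu_h\sum_{t\in B'}\pi_{h,t}(x)\,u_t$$

points strictly outward on the sphere $\|x\|=R$. By Brouwer's theorem it has a zero $x\in R\mathbb B$. The vectors $u_t$, $t\in B'$, are linearly independent by Lemma 3.1(b). Hence

$$\sum_{h\in H}\mu_h\pi_h(x)=0. \tag{4.1}$$

Call the oracle at $x$. If $\max_{t\in B'}|g_t(x)|\le\sigma\varepsilon$, return $x$; this answer is right by (3.2). Otherwise multiply each $\mu_h$ by

$$1+\sum_{t\in B'}\pi_{h,t}(x)\operatorname{sgn}g_t(x).$$

These factors are nonnegative, and by (4.1) the weights still sum to $1$.

When the algorithm does not stop, (3.2) gives $\|x-x_B\|>\sigma\varepsilon$. By Lemma 4.2(b), a correct candidate then has $\|\pi_h(x)\|_1=1$, and each nonzero $\pi_{h,t}(x)$ has the sign of $g_t(x)$. Its weight doubles. This can happen at most $\log_2|H|$ times. □

*Proof of Theorem 4.1.* Uniqueness and global optimality follow from Lemma 3.2 and Theorem 3.3.

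(a) We eliminate candidates in the manner of the halving algorithm [13]. For $h=(B,z,a)$ let

$$W_h(x):=\sum_{t\in B}\theta_t(x-a)\,u_t.$$

By Lemmas 3.5(b) and 4.2(a), these fields satisfy the assumptions of Lemma 4.3. Start with the set $H$ of all candidates and repeat the following steps.

1. Choose $x$ as in Lemma 4.3 and call the oracle. If $\operatorname{res}(x)\le\sigma\varepsilon$, return $x$.
2. Let $V:=\{t\in T\mid g_t(x)>0\}$. Put $I:=V\cup\{0\}$ if this set contains no basis, and $I:=V$ otherwise.
3. Choose $d$ with $\langle u_t,d\rangle>0$ for all $t\in I$. Keep in $H$ only the candidates with $\langle W_h(x),d\rangle>0$.

The set $I$ is nonempty and contains no basis, so $d$ exists by Lemma 3.1(a). A returned point is within $\varepsilon$ of $x^*$ by (3.1).

Let $B$ be a basis active at $x^*$, so that $x_B=x^*$, and let $h=(B,z,a)$ be a correct candidate. We claim that $h$ is never removed.

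If the algorithm passes Step 1, then $\|x-x^*\|>\sigma\varepsilon$ by (3.1). Take any $t\in B$ with $\theta_t(x-a)>0$. Lemma 4.2(b) gives $g_t(x)>g_t(x^*)$. For $t\ne0$ this means $t\in V\subset I$. For $t=0$ it means $f(x^*)<f(x)$. If $V\cup\{0\}$ then contained a basis, Lemma 3.1(c) would give $s\in V$ with $g_s(x^*)>g_s(x)>0$, which is impossible. So $t\in I$ in this case too.

Since $x\ne a$, at least one $\theta_t(x-a)$ is positive. Therefore $\langle W_h(x),d\rangle>0$, as claimed.

Each execution of Step 3 multiplies $|H|$ by at most $n/(n+1)\le e^{-1/(n+1)}$, and $H$ never becomes empty. The bound on the number of candidates now gives (a).

(b) Put $\Lambda:=(5\kappa)^{2n}$ and $\rho_k:=r\Lambda^{-k}$ for integers $k$. Starting from $x_0=0$, we construct points $x_k$ with $\|x_k-x^*\|\le\rho_k$, and stop when $\rho_k\le\varepsilon$. Stage $k$ has three steps.

1. Call the oracle at $x_k$, and choose $B$ uniformly from
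$$\mathcal B_k:=\Big\{B\text{ a basis}\ \Big|\ \max_{t\in B'}|g_t(x_k)|\le2\rho_k\Big\}.$$
This set contains every basis active at $x^*$. By (3.2), $\|x_B-x_k\|\le2\kappa\rho_k$.
2. Apply Lemma 4.4, with center $x_k$, to find $y$ with $\|y-x_B\|\le\sigma\rho_{k+1}/2$.
3. If $\operatorname{res}(y)\le\sigma\rho_{k+1}$, put $x_{k+1}:=y$. Otherwise the stage *fails*, and $x_{k+1}$ is computed by part (a) with center $x_k$, radius $\rho_k$ and accuracy $\rho_{k+1}$.

By (3.1), $\|x_{k+1}-x^*\|\le\rho_{k+1}$ in both cases. Each stage costs $O(n^2\log\kappa)$ calls, and a failure costs $O(n^3\log\kappa)$ more. There are at most $1+\ln(r/\varepsilon)/(2n\ln(5\kappa))$ stages. It remains to show that the expected number of failures is $O(n^2\log\kappa)$.

For a basis $B$, put $s(B):=\max_{t\in B'}|g_t(x^*)|$. Let $\nu_k$ be the number of bases with $s(B)\le\rho_k$. These numbers are not random, they do not increase with $k$, and $1\le\nu_k\le(5\kappa)^{n^2}$.

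Every $B\in\mathcal B_k$ has $s(B)\le3\rho_k\le\rho_{k-1}$, so $|\mathcal B_k|\le\nu_{k-1}$. On the other hand, let $s(B)\le\rho_{k+2}$. Then $B\in\mathcal B_k$, and (3.2) gives

$$\|x_B-x^*\|\le\kappa\rho_{k+2}\le\sigma\rho_{k+1}/2.$$

If this $B$ is chosen, then $\operatorname{res}(y)\le\|y-x^*\|\le\sigma\rho_{k+1}$, and the stage does not fail. Whatever the past, the probability that stage $k$ fails is thus at most

$$1-\frac{\nu_{k+2}}{\nu_{k-1}}\le\ln\nu_{k-1}-\ln\nu_{k+2}.$$

These bounds telescope to at most $3n^2\ln(5\kappa)$, which proves (b).

Finally, the calls in (a) lie in $6\kappa r\mathbb B$. Those of stage $k$ lie within $12\kappa^2\rho_k$ of $x_k$, and $\|x_k\|\le2r$. All of them lie in $13\kappa^2r\mathbb B$. □

**Remark 4.5.** In part (a), each call can be replaced by $O(n\log\kappa)$ lower-level problems of the following form, stated for the reduced program: maximize $g_t(x)$ over the indices $t\in T$ with $\langle u_t,d\rangle\le0$.

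Indeed, $d=0$ gives $\max_tg_t(x)$. Every other use of a call concerns a set $I$ obtained by comparing the values $g_t(x)$ with a threshold, with or without the index $0$. We must decide whether $I$ contains a basis and, if not, find $d\in\mathbb B$ with $\langle u_t,d\rangle>0$ for all $t\in I$. By Lemma 3.1, the set of such $d$ is empty in the first case and contains an open ball of radius $\sigma/2$ in the second. One lower-level problem either confirms a trial $d$ or separates it from this set. The center-of-gravity method [14] therefore needs $O(n\log\kappa)$ trials.

## 5. Lower bounds and necessity of the condition

We first show that the dependence on $\varepsilon$ in Theorem 4.1(b) is nearly optimal.

**Theorem 5.1.** *Let $\kappa\ge108n^2$, $r=2\sqrt n$ and $0<\varepsilon<1$. Suppose that a randomized algorithm in the model of Section 2 finds, with probability at least $1/2$, a point within $\varepsilon$ of the minimizer of every $\kappa$-regular program with $n$ constraints and a minimizer in $r\mathbb B$. Then on some such program its expected number of calls is at least*

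$$\frac n8\left\lfloor\frac{\ln(1/\varepsilon)}{\ln(600n^3)}\right\rfloor-1.$$

The construction hides bits behind a lexicographic comparison, in the spirit of lower bounds for Tarski fixed points [1]. It then repeats this on nested scales, as in [14].

*Proof.* Put $\beta:=1/(8n)$, $\alpha:=1/(1-2\beta)$ and $\tau:=1/(600n^3)$. Then $\alpha\le1+1/(2n)$. Let $J$ be the integer part in the statement, so that $\varepsilon\le\tau^J$. We may assume $J\ge1$.

*Step 1: one scale.* For $a,y\in\{0,1\}^n$, compare $(y_1,\dots,y_{i-1})$ with $(a_1,\dots,a_{i-1})$ lexicographically. Let $\varphi_i^a(y)$ be $0$, $a_i$ or $1$ according as the first is smaller than, equal to, or larger than the second. This function is nondecreasing in $y$.

For $x\in\mathbb R^n$ and $s\in\mathbb R$, let $y(x,s)\in\{0,1\}^n$ indicate the coordinates with $x_j\ge s$. Define

$$F_i^a(x):=\alpha\int_\beta^{1-\beta}\varphi_i^a\big(y(x,s)\big)\,ds\qquad(i=1,\dots,n).$$

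Then $F^a$ has values in $[0,1]^n$, and $F^a(x)=a$ whenever $\|x-a\|_\infty\le\beta$. The function $F_i^a$ is nondecreasing and depends only on $x_1,\dots,x_{i-1}$. Shifting the variable of integration gives $F_i^a(x+c\mathbf 1)\le F_i^a(x)+\alpha c$ for $c\ge0$. Hence $F^a_i$ is Lipschitz, and its gradients lie in

$$Q_i:=\Big\{q\ge0\ \Big|\ q_j=0\text{ for }j\ge i,\ \sum_jq_j\le\alpha\Big\}.$$

*Step 2: nested scales.* Let $\chi(x):=\min\{1,\max\{0,\,2-2\|x\|_\infty/\beta\}\}$. For $a^1,\dots,a^J\in\{0,1\}^n$, put $G^{J+1}:=0$ and

$$G^k(x):=F^{a^k}(x)+\tau\,\chi(x-a^k)\,G^{k+1}\Big(\frac{x-a^k}\tau\Big)\qquad(k=J,\dots,1).$$

Define $x_*^{J+1}:=0$ and $x_*^k:=a^k+\tau x_*^{k+1}\in[0,2]^n$. Since $2\tau\le\beta/2$, induction gives $G^k(x_*^k)=x_*^k$.

We also have, by induction,

$$\nabla G_i^k\in Q_i+\frac1{36n^2}\mathbb B\quad\text{almost everywhere}. \tag{5.1}$$

Where $\|x-a^k\|_\infty>\beta$, we have $G^k=F^{a^k}$. Where $\|x-a^k\|_\infty<\beta/2$, a gradient of $G_i^k$ is a gradient of $G_i^{k+1}$. In the shell between, $F^{a^k}$ is constant and $\|(x-a^k)/\tau\|_\infty>2$, so $G^{k+1}$ may be replaced by $F^{a^{k+1}}$, or by $0$ if $k=J$. The set $Q_i$ is convex and contains $0$, so the product rule places the gradient in $Q_i+(2\tau/\beta)\mathbb B$. Since $2\tau/\beta\le1/(36n^2)$, this proves (5.1).

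*Step 3: regularity.* Consider the program with

$$f(x):=\frac1n\langle\mathbf 1,x\rangle,\qquad g_i(x):=G_i^1(x)-x_i\quad(i=1,\dots,n).$$

Let $\omega_i:=(1+1/n)^i\in[1,3]$ and $\omega:=(\omega_1,\dots,\omega_n)$. Every $v\in Q_i-e_i$ satisfies

$$\langle v,-\omega\rangle\ge\omega_i-\alpha\omega_{i-1}\ge\frac1{2n},$$

and $\|\omega\|\le3n$. The vector $e_j-\omega/(6n)$ has norm at most $3/2$. Its inner product with $\mathbf 1/n$, and with every $v\in Q_i-e_i$ for $i\ne j$, is at least $1/(12n^2)$. So the profile formed by $\{\mathbf 1/n\}$ and the sets $Q_i-e_i$ has margin $1/(18n^2)$.

By (5.1), our program has a profile in $3\mathbb B$ with margin $1/(36n^2)$. After division by $3$ it is $108n^2$-regular. The set $\{0,\dots,n\}$ is a basis, so the minimizer is $x_*^1\in r\mathbb B$ by Theorem 3.3. Since $G^1$ is constant near the origin, the gradients of the data there do not depend on the $a^k$. We give these gradients to the algorithm as its selection.

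*Step 4: information.* Choose the string $a^1\cdots a^J$ of $nJ$ bits uniformly at random. For $x\in\mathbb R^n$, put $x^1:=x$ and $x^{k+1}:=(x^k-a^k)/\tau$. Say that the prefix ending with $a_i^k$ *fits* $x$ if

- $\|x^l-a^l\|_\infty\le\beta$ for all $l<k$, and
- $(a_1^k,\dots,a_i^k)$ is an initial segment of $y(x^k,s)$ for some $s$.

The empty prefix fits every point.

A prefix that does not fit $x$ determines $G^1(x)$. Indeed, if the first requirement fails at $l$, the cutoff ends the recursion at level $l$. If the second fails, every $y(x^k,s)$ differs from $a^k$ in one of the first $i$ places. Then $\|x^k-a^k\|_\infty>\beta$, so $G^k(x^k)=F^{a^k}(x^k)$. Moreover, all values $\varphi_j^{a^k}(y(x^k,s))$ depend only on the first $i$ bits of $a^k$.

A given prefix has at most $j+1$ extensions by $j$ bits that fit $x$. This is because all blocks before the last are determined by $x$, and the vectors $y(x^k,s)$ show at most $j+1$ patterns on any set of at most $j$ places.

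At each call, and once more at the output point, uncover bits in order until the uncovered prefix does not fit that point or the string is exhausted. The uncovered bits determine all answers, and the remaining bits stay uniformly distributed. Given the past, the expected number of bits uncovered at one point is at most

$$\sum_{j\ge0}(j+1)2^{-j}=4.$$

If the output $x$ is within $\tau^J$ of $x_*^1$, then $\|x^k-a^k\|_\infty\le3\tau\le\beta$ for all $k\le J$. Every prefix then fits $x$, and all $nJ$ bits are uncovered. The number $q$ of calls therefore satisfies $4(\mathbb Eq+1)\ge nJ/2$. □

We next show that the uniform condition is the exact boundary of logarithmic complexity for classes described by neighborhoods of a profile.

Given a profile $\mathcal C$ and $\eta>0$, let $\mathcal P_\eta$ be the class of programs that have the profile $(C_t+\eta\mathbb B)_{t\in\bar T}$ on $\mathbb R^n$ and a global minimizer in $\mathbb B$. An *$\varepsilon$-solution* is a point at which all constraints are at most $\varepsilon$ and the objective exceeds the optimal value by at most $\varepsilon$. In the next theorem, a call returns the value and a subgradient of every function, including $f$.

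**Theorem 5.2.** *Let $\mathcal C$ be a profile with sets in $\mathbb B$ and $\operatorname{dist}(0,C_T)>0$. The following are equivalent.*

(a) *$\mathcal C$ satisfies the uniform Nürnberger condition.*

(b) *For some $\eta>0$, a deterministic algorithm finds $\varepsilon$-solutions on $\mathcal P_\eta$ with $O(\log(1/\varepsilon))$ calls.*

(c) *For some $\eta>0$, a randomized algorithm finds $\varepsilon$-solutions on $\mathcal P_\eta$ with probability at least $1/2$, using $o(1/\varepsilon)$ calls.*

(d) *For some $\eta>0$ and every program in $\mathcal P_\eta$, the solution map of*

$$\min f(x)-\langle c,x\rangle\quad\text{subject to}\quad g_t(x)\le b_t,\ t\in T,$$

*with $(c,b)\in\mathbb R^n\times\ell_\infty(T)$, is pseudo-Lipschitz at $((0,0),x^*)$ for every global minimizer $x^*$.*

*Moreover, if $k<n$ and $\inf_{|T_0|\le k}\operatorname{dist}(0,C_{T_0\cup\{0\}})=0$, then for every $\eta>0$, success with probability $1/2$ on $\mathcal P_\eta$ requires $\Omega(\varepsilon^{-(n-k)})$ calls.*

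*Proof.* Suppose that (a) holds with margin $\sigma$, and take $\eta=\sigma/4$. Programs in $\mathcal P_\eta$, and their perturbations with $\|c\|\le\eta$, have the profile $(C_t+2\eta\mathbb B)$, with margin $\sigma/2$. After normalization, Theorem 4.1 gives (b) and Corollary 3.4 gives (d). Clearly (b) implies (c).

If (a) fails, the infimum in the last assertion is zero for $k=n-1$. It thus suffices to prove that assertion and to refute (d) under its assumption.

Fix $\eta>0$. Choose $T_0$ with $|T_0|\le k$ and a convex combination

$$w=\sum_{t\in T_0\cup\{0\}}\lambda_tv_t',\qquad v_t'\in C_t,\qquad\|w\|<\min\{\eta/2,\ \operatorname{dist}(0,C_T)\}.$$

Then $\lambda_0>0$, and the vectors $v_t:=v_t'-w$ satisfy $\sum\lambda_tv_t=0$. For $t\in T\setminus T_0$ choose any $v_t\in C_t$. Define

$$f(x):=\langle v_0,x\rangle,\qquad g_t(x):=\begin{cases}\langle v_t,x\rangle&\text{if }t\in T_0,\\ \langle v_t,x\rangle-1&\text{if }t\in T\setminus T_0.\end{cases}$$

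The subspace $E:=\{x\mid\langle v_t,x\rangle=0,\ t\in T_0\}$ has dimension at least $n-k$. The objective is nonnegative on the feasible set, and every point of $E\cap\mathbb B$ is a minimizer. So this program belongs to $\mathcal P_\eta$.

For $b=0$ and $0\ne c\in E$, the perturbed program has no minimizer in the open unit ball, since a short step along $c$ preserves feasibility and lowers the objective. Thus (d) fails at $x^*=0$.

For the lower bound we use the classical hidden bump [14]. Put $\rho:=5\varepsilon/(\eta\lambda_0)$. A volume comparison gives $M\ge(2\rho)^{-(n-k)}$ points $y\in E\cap\mathbb B$ at mutual distances at least $2\rho$. For each of them, replace $f$ by

$$f_y(x):=\langle v_0,x\rangle-\frac{\eta\rho}4\Big(\max\Big\{0,\,1-\frac{\|x-y\|^2}{\rho^2}\Big\}\Big)^2.$$

The gradient of the added term has norm at most $\eta/2$. The new program lies in $\mathcal P_\eta$ and has the minimizer $y$, with value $-\eta\rho/4$.

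If all constraints are at most $\varepsilon$ at $x$, then

$$\langle v_0,x\rangle\ge\varepsilon-\varepsilon/\lambda_0>\varepsilon-\eta\rho/4.$$

Hence every $\varepsilon$-solution lies in the open ball of radius $\rho$ about $y$. These $M$ balls are disjoint, and outside its ball $f_y$ has the same values and gradients as $f$.

Fix the random choices of an algorithm that makes at most $q$ calls, and run it on $f$. Its calls and its output meet at most $q+1$ of the balls. For every other ball, it behaves identically on $f_y$ and fails. Averaging over $y$ and the random choices gives $(q+1)/M\ge1/2$. □

The hard programs in this proof have affine constraints and $C^{1,1}$ objectives. So prox-regularity alone, with no bound on its constant, does not remove the obstruction.

## 6. Special cases

We first return to the parametric setting of [11], without an abstract constraint set. Let $P$ be a Banach space and $T$ a compact metric space, and consider

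$$\min f(p,x)\quad\text{subject to}\quad g_t(p,x)\le0,\ t\in T. \tag{6.1}$$

Let $\bar x$ be a local minimizer for $\bar p\in P$, and let $T(\bar p,\bar x)$ be its set of active indices. We assume (A1)–(A4) of [11]:

- near $(\bar p,\bar x)$, the functions are Lipschitz in $(p,x)$, uniformly in $t$;
- the map $(t,p,x)\mapsto g_t(p,x)$ is continuous at each point $(t,\bar p,\bar x)$;
- the maps $(p,x)\mapsto\partial_xf(p,x)$ and $(t,p,x)\mapsto\partial_xg_t(p,x)$ are upper semicontinuous for $(p,x)$ near $(\bar p,\bar x)$.

**Proposition 6.1.** *Suppose in addition that*

(i) $0\notin\operatorname{cl}\operatorname{co}\bigcup_{t\in T(\bar p,\bar x)}\partial_xg_t(\bar p,\bar x)$;

(ii) *$-\operatorname{co}\partial_xf(\bar p,\bar x)$ does not meet $\operatorname{cone}\bigcup_{t\in T_0}\partial_xg_t(\bar p,\bar x)$ for any $T_0\subset T(\bar p,\bar x)$ with $|T_0|<n$, where $\operatorname{cone}\emptyset=\{0\}$.*

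*Then there are neighborhoods $U$ of $\bar x$ and $V$ of $\bar p$, and constants $\kappa$ and $r$, with the following properties. For $p\in V$, problem (6.1) has exactly one local minimizer $x(p)$ in $U$, and $x(\cdot)$ is Lipschitz. After the functions are normalized and a fixed set of constraints that are inactive on $V\times U$ is dropped, the algorithms of Theorem 4.1, centered at $\bar x$, approximate $x(p)$ within the bounds of that theorem, using only calls in $U$.*

*Proof.* Let $T_k:=\{t\mid g_t(\bar p,\bar x)\ge-1/k\}$. For $t\in T_k\cup\{0\}$, let $C_t^k$ be the closed convex hull of all sets $\partial_xg_t(p,x)$ with $\|p-\bar p\|<1/k$ and $\|x-\bar x\|<1/k$. For large $k$ this is a profile.

We claim that it has a positive margin for some large $k$. Otherwise, for each large $k$ there is a convex combination of norm below $1/k$ that involves either at most $n+1$ constraints alone, or the objective and fewer than $n$ constraints. Pass to a subsequence along which the indices, vectors and coefficients converge. The limit indices are active. By upper semicontinuity, the limit vectors lie in the convex hulls of the subdifferentials at $(\bar p,\bar x)$. The limit combination is zero. This contradicts (i) if the objective has coefficient zero, and (ii) otherwise.

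Fix such a $k$. Choose open balls $U$ and $V$ of radius below $1/k$ such that the constraints outside $T_k$ are at most $-1/(2k)$ on $V\times U$, and drop those constraints. Extend the remaining functions from $U$ to $\mathbb R^n$ by

$$\tilde g_t(p,x):=\inf_{y\in U}\Big\{g_t(p,y)+\max_{v\in C_t^k}\langle v,x-y\rangle\Big\}.$$

Since support functions are subadditive, these functions are finite, agree with $g_t(p,\cdot)$ on $U$, and satisfy (2.1) on $\mathbb R^n$. They are Lipschitz in $p$, uniformly in $t$ and $x$.

After normalization, the extended programs are $\kappa$-regular with a common profile, and the one for $\bar p$ has the local minimizer $\bar x$. Corollary 3.4 gives unique minimizers $x(p)$ that are Lipschitz in $p$. Choose $r$ with $\bar x+13\kappa^2r\mathbb B\subset U$, and shrink $V$ so that $\|x(p)-\bar x\|\le r$. Theorem 4.1 now applies, and all its calls lie in $U$. □

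If $f(\bar p,\cdot)$ is prox-regular at $\bar x$, its subdifferential there is convex, and (i) and (ii) are exactly the conditions of [11, Theorem 4.2] with $\Omega=\mathbb R^n$. If the global solution map is also inner semicontinuous at $(\bar p,\bar x)$, then $x(p)$ is a global minimizer for $p$ near $\bar p$.

The last example shows that the uniform condition can hold on all of $\mathbb R^n$ for strongly nonconvex data.

**Example 6.2.** Let $F:\mathbb R^n\to\mathbb R^n$ be order-preserving and a contraction with factor $\gamma<1$ in the maximum norm. The Shapley operator of a discounted stochastic game is of this kind. Put $f(x)=\langle\mathbf 1,x\rangle/n$ and $g_i(x)=F_i(x)-x_i$. This program has the profile

$$C_0=\{\mathbf 1/n\},\qquad C_i=\Big\{q-e_i\ \Big|\ q\ge0,\ \sum_jq_j\le\gamma\Big\}.$$

Testing with the vectors $-\mathbf 1$ and $e_j-\mathbf 1/(2n)$ shows that the margin is at least $(1-\gamma)/(2n)$. After division by $2$, the program is $\kappa$-regular with $\kappa=4n/(1-\gamma)$. Its minimizer is the fixed point of $F$.

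Now replace $x$ by $Mx$, where $M$ is invertible and $\|M\|\le1$. This multiplies $\kappa$ by at most $\|M^{-1}\|$. Given the new $\kappa$, a bound $r$ on the norm of the solution, and one subgradient of each function, Lemma 4.4 solves $F(Mx)=Mx$ within $\varepsilon$ by $O(n^2\log\kappa+n\log(r/\varepsilon))$ evaluations. The matrix $M$, and with it the contracted norm, need not be known.
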